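\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Sm}{\rightrightarrows}
\newcommand{\Rf}{\leftleftarrows}
\newcommand{\Sb}{[{\Sm}]}
\newcommand{\Rb}{[{\Rf}]}
\newcommand{\Sd}{\langle{\Sm}\rangle}
\newcommand{\Rd}{\langle{\Rf}\rangle}
\newcommand{\Ob}{[\circ]}
\newcommand{\Lang}{\mathcal L}
\newcommand{\Ldyn}{\mathcal L^{\mathrm{dyn}}}
\newcommand{\LAW}{\mathbf{LAW}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\phi}{\varphi}

\title{The Laws of Simulation, Refinement, and Mutual Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement quantifiers range over the ways in which agents can gain information, and simulation quantifiers over the ways in which they can lose it. The origin modality refers to the model in which nobody has factual information. The validities of these modalities are not closed under substitution. We determine which principles remain valid under all substitutions, assuming infinitely many atoms, and call them laws. In the language of the three modalities, without knowledge operators, the laws are finitely axiomatizable and EXPTIME-complete. This holds over arbitrary Kripke models and over S5 models with at least two agents. For a single S5 agent, two Grzegorczyk axioms complete the system. The proof rests on a theorem about orders: every finite bounded poset is the image of a finite Boolean lattice under a map that is a p-morphism in both directions. Over arbitrary Kripke models the axiomatization cannot be extended to knowledge. By reductions from two recent undecidability results, the laws of knowledge together with either quantifier are not recursively enumerable. Over these models we also show that ordinary validity with both quantifiers is non-elementary, already for one agent.
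\end{abstract}

\section{Introduction}

Dynamic epistemic logics can describe a particular change of information, and they can also quantify over all changes of some kind. In refinement modal logic RML \cite{rml}, the formula $\Rb\phi$ says that $\phi$ holds however the agents become better informed. In simulation modal logic SML \cite{source,xing}, the formula $\Sb\phi$ says that $\phi$ holds however they become less informed. Van Ditmarsch, French, Galimullin and Kuijer \cite{source} combine these quantifiers with an origin modality $\Ob$, which evaluates a formula under mutual factual ignorance. They set out to examine how the three modalities are related, and they axiomatize the combination ROSML by reducing it to modal logic.

Reduction axioms treat atoms differently from other formulas. For instance, $p\to\Sb p$ is valid, because forgetting does not change facts. Its instance $\Box_a p\to\Sb\Box_a p$ is not valid, because knowledge can be forgotten. We call a formula a \emph{law} if all its substitution instances are valid. A reduction decides each instance separately, but it does not decide whether a formula is a law. The schemes T, 4, Church--Rosser and McKinsey are listed in \cite{source} for each quantifier. That leaves open what the complete list is, and which laws connect learning with forgetting.

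We answer these questions for a language with infinitely many atoms. The laws built from $\Sb$, $\Rb$ and $\Ob$ are exactly the theorems of a finite system $\LAW$ (Theorem~\ref{thm:main}). This holds for arbitrary models, which is the setting of \cite{source}, and for S5 models with at least two agents. One S5 agent satisfies in addition the Grzegorczyk scheme for each quantifier, and the extended system is again complete. We also correct the list in \cite{source}: the McKinsey scheme for simulation is not valid over arbitrary models.

The substituted formulas may contain knowledge operators, but the laws that we axiomatize do not. Over arbitrary models this restriction is necessary, since neither the laws of RML nor those of SML are recursively enumerable (Theorem~\ref{thm:nonre}). We derive this from the recent undecidability theorems for Medvedev's logic \cite{almeida,pawmed} and for unification in K \cite{pawuni}. Public announcement logic behaves differently: its laws, knowledge included, were axiomatized by Holliday, Hoshi and Icard \cite{hhi}. We further show that validity in ROSML is non-elementary for one agent, whereas one-agent RML is decidable in exponential space \cite{oneagent}.

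Our method starts from the buttons and switches that Hamkins and L\"owe introduced for the modal logic of forcing \cite{hl,hll}. They also considered that modality together with its converse \cite{updown}. Piribauer and Zschuppe \cite{pz} applied the method to a single modality for abstraction refinement, a different relation from ours, and obtained S4.2 and S4.2.1 in suitable cases. The method uses the fact that every finite bounded poset is a p-morphic image of a finite Boolean lattice (cf.\ \cite{mss,hl}). That fact concerns one direction of the order. We need both directions at once, and unravelling in both directions produces infinite structures. Tense logics of arbitrary lattices were axiomatized in \cite{wang}, but finitely many independent buttons give a lattice that is finite and Boolean. Our main technical result, Theorem~\ref{thm:cube}, is that such lattices nevertheless suffice.

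Section~\ref{sec:syntax} gives the definitions and Section~\ref{sec:cubes} proves the theorem on Boolean lattices. Section~\ref{sec:ax} contains the axiomatizations, and Section~\ref{sec:complexity} the complexity and undecidability results.

\section{Syntax and Semantics}\label{sec:syntax}

\paragraph{Languages}
Fix a countably infinite set $P$ of atoms and a finite non-empty set $A$ of agents. The language $\Lang$ is given by
\[
\phi ::= p \mid \neg\phi \mid (\phi\wedge\phi) \mid \Box_a\phi \mid \Sb\phi \mid \Rb\phi \mid \Ob\phi \qquad (p\in P,\ a\in A).
\]
The duals $\Diamond_a$, $\Sd$ and $\Rd$ are defined as usual. The fragment without the operators $\Box_a$ is $\Ldyn$. A \emph{modal formula} has no modalities other than the $\Box_a$. We write $[n]$ for $\{1,\dots,n\}$.

\paragraph{Structures}
A model $M=(S,R,V)$ has a non-empty set $S$ of states, a relation $R_a$ on $S$ for each agent, and a valuation $V:S\to\mathcal P(P)$. A pointed model is written $M_s$. The class of all models is K, and the class of models with equivalence relations is S5. The \emph{mutual factual ignorance model} $M^\circ$ has the subsets of $P$ as states. Each state is its own valuation, and all relations are total. We allow domains of any cardinality, so that $M^\circ$ belongs to both classes.

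A \emph{simulation} from $M$ to $M'$ is a relation that links only states with the same valuation and satisfies \textbf{forth}: if $s$ is linked to $s'$ and $R_ast$, then $t$ is linked to some $t'$ with $R'_as't'$. We write $M_s\Sm M'_{s'}$ if some simulation links $s$ to $s'$. We then call $M'_{s'}$ a simulation of $M_s$, and $M_s$ a \emph{refinement} of $M'_{s'}$. The relation $\Sm$ is a preorder, and we think of simulations as lying above.

\paragraph{Semantics}
Let $\mathcal C$ be K or S5. On models in $\mathcal C$, the atoms, connectives and $\Box_a$ have their usual meaning, and
\[
\begin{array}{lcl}
M_s\models\Sb\phi &\text{iff}& \phi\text{ is true in every simulation of }M_s\text{ in }\mathcal C,\\
M_s\models\Rb\phi &\text{iff}& \phi\text{ is true in every refinement of }M_s\text{ in }\mathcal C,\\
M_s\models\Ob\phi &\text{iff}& M^\circ_{V(s)}\models\phi.
\end{array}
\]
Bisimilar pointed models have the same simulations and refinements, so truth is invariant under bisimulation. Over K, every formula can be effectively translated into an equivalent modal formula \cite{source}. Validity over K is therefore decidable.

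\paragraph{Laws}
A substitution is a map $\sigma:P\to\Lang$, and $\phi^\sigma$ is the result of applying it to $\phi$. A formula $\phi$ is a \emph{law of $\mathcal C$} if every $\phi^\sigma$ is valid over $\mathcal C$.

As an example, consider the scheme $\Sb\Sd\phi\to\Sd\Sb\phi$ of \cite[Proposition~1(4)]{source}. Over K, take $\phi=\Diamond_a\Box_a\bot$. The antecedent is valid, because we can always add a successor that is a dead end. The consequent is unsatisfiable, because every pointed model has a point of $M^\circ$ among its simulations, and $\phi$ is false there. So the scheme is not a law of K. The reduction axioms of \cite{source} do not depend on it.

\section{Cubes and Their Images}\label{sec:cubes}

A map $f:X\to F$ between preorders is a \emph{tense map} if it is onto, monotone, and has both of the following lifting properties:
\begin{description}
\item[up] if $f(x)\le u$, there is $y\ge x$ with $f(y)=u$;
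\item[down] if $f(x)\ge u$, there is $y\le x$ with $f(y)=u$.
\end{description}
Tense maps preserve least and greatest elements, and they are closed under composition and products. A \emph{cube} is a finite Boolean lattice $2^n$. A poset is \emph{cubical} if it is the image of a cube under a tense map. A poset is \emph{bounded} if it has a least and a greatest element. A subset is \emph{convex} if it contains every point between two of its points.

\begin{theorem}\label{thm:cube}
Every finite bounded poset is cubical.
\end{theorem}

After two closure properties, we map a down-set of a cubical poset onto the given poset. We then improve this partial map in two different ways, and combine the results into a total map.

\paragraph{Sums}
The ordinal sum $X\oplus Y$ puts all of $X$ below all of $Y$. The one-element poset is $\one$.

\begin{proposition}\label{prop:sums}
Non-empty finite chains are cubical. Cubical posets are closed under images by tense maps, order duals, finite products and ordinal sums.
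\end{proposition}
\begin{proof}
Cardinality is a tense map from a cube onto a chain. Closure under images, duals and products is immediate.

For bounded $X$ and $Y$, let $X*Y$ be $X\oplus Y$ with the top of $X$ identified with the bottom of $Y$. Then $X\oplus Y=X*2^1*Y$. Tense maps on $X$ and $Y$ combine into a tense map on $X*Y$. So it suffices to show that $2^m*2^n$ is cubical for $m,n\ge1$. We view this poset as the set of pairs $(I,J)$, with $I\subseteq[m]$ and $J\subseteq[n]$, such that $I=[m]$ or $J=\emptyset$.

The poset $\{0,1,2\}^{m\times n}$ of matrices is a product of chains. Send a matrix to $(I,J)$, where $I$ is the set of non-zero rows and $J$ is the set of columns containing only 2s. This is a monotone map into $2^m*2^n$. It is enough to lift single steps. When $J=\emptyset$, we add a row to $I$ by filling it with 1s, and remove one by filling it with 0s. When $I=[m]$, we add a column to $J$ by filling it with 2s, and remove one by filling it with 1s. In each case nothing else in $(I,J)$ changes. Lifting from the zero matrix shows that the map is onto.
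\end{proof}

\begin{proposition}\label{prop:layers}
If $\Lambda$ is a disjoint union of cubical posets $D_1,\dots,D_r$, where $r\ge1$, then $\one\oplus\Lambda\oplus\Lambda\oplus\one$ is cubical.
\end{proposition}
\begin{proof}
Choose a cube $D$ with tense maps $f_j:D\to D_j$ for all $j$. Let $N=2k+1$. We colour the subsets of $[N]$ of sizes $k$ and $k+1$ with the $c=2r$ colours $(j,\wedge)$ and $(j,\vee)$. We require that, whenever $\ell\in\{k,k+1\}$ and $|I|=\ell\pm1$, every colour occurs among the $\ell$-element sets comparable with $I$.

Such a colouring exists for large $k$. In a uniformly random colouring, each requirement fails with probability at most $q=c(1-1/c)^{k+1}$. It is independent of the family of all requirements involving none of its coloured sets, and this family omits at most $N^2$ other requirements. By the Lov\'asz Local Lemma \cite{alon}, all requirements can be met if $\mathrm e\,q(N^2+1)\le1$. This holds for large $k$.

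Write a point of the cubical poset $(D\oplus D)^N$ as $(I,d_1,\dots,d_N)$, where $I$ is the set of coordinates lying in the upper copy of $D$. Send it to the bottom if $|I|<k$, and to the top if $|I|>k+1$. Otherwise send it to $f_j(\bigwedge_i d_i)$ or $f_j(\bigvee_i d_i)$, according to the colour of $I$. Use the first copy of $\Lambda$ if $|I|=k$, and the second if $|I|=k+1$. This map is monotone.

The meet $D^N\to D$ is a tense map: to raise it to $u$, replace each $d_i$ by $d_i\vee u$, and to lower it to $u$, replace each $d_i$ by $d_i\wedge u$. The same holds for the join. So we can lift within each copy of $D_j$.

To lift up into a copy of $D_j$ from a lower layer, first enlarge $I$ to size $\ell-1$, where $\ell$ is the size belonging to the target layer. Choose $i\notin I$ such that $I\cup\{i\}$ has colour $(j,\wedge)$. Move coordinate $i$ to the bottom of the upper copy of $D$. The value is now the least element of $D_j$, and from there we reach all of $D_j$. Lifting down uses the colour $(j,\vee)$ in the same way. The top and bottom values are reached at the top and bottom points.
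\end{proof}

\paragraph{A map on a down-set}
For the rest of this section, $F$ is a finite poset with least element $0$ and greatest element $1$. The next construction uses three coordinates in rotation, which lets it alternate indefinitely between upward and downward moves.

\begin{proposition}\label{prop:downset}
There are a cubical poset $Y$, a down-set $Y^-\subseteq Y$, and a tense map $f:Y^-\to F$.
\end{proposition}
\begin{proof}
For $u\in F$ and $z\subseteq F$, put
\[
\delta(u,z)=\begin{cases}\min(z\cup\{u\})&\text{if $z\cup\{u\}$ is a chain with greatest element $u$,}\\ 0&\text{otherwise.}\end{cases}
\]
The value $\delta(u,z)$ is monotone in $u$ and antitone in $z$, and $\delta(u,z)\le\delta(u,\emptyset)=u$. If $v\le\delta(u,z)$, then $\delta(u,z\cup\{v\})=v$.

Let $B=(\mathcal P(F),\supseteq)*(\mathcal P(F),\subseteq)$. The elements of the first summand, including the shared element $\emptyset$, are \emph{low}. The others are \emph{high}. Let $Y=B^3$, with indices modulo 3. When $x_i$ is a high chain and $x_{i-1}$ is low, write $\delta_i(x)=\delta(\max x_i,x_{i-1})$.

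The set $Y^-$ consists of the points whose high coordinates are chains and which are of one of the following kinds:
\begin{enumerate}
\item[(0)] No coordinate is high. Put $f(x)=0$.
\item[(1)] Only $x_i$ is high. Put $f(x)=\delta_i(x)$.
\item[(2)] Only $x_i$ and $x_{i+1}$ are high, and $\delta_i(x)\le\min x_{i+1}$. Put $f(x)=\max x_{i+1}$.
\end{enumerate}

Let $x'\le x\in Y^-$. We check that $x'\in Y^-$ and $f(x')\le f(x)$. High coordinates of $x'$ are subchains of those of $x$. The claim is thus clear unless $x$ is of kind (2) and $x'$ has a high coordinate. If both $x'_i$ and $x'_{i+1}$ are high, then
\[
\delta_i(x')\le\delta_i(x)\le\min x_{i+1}\le\min x'_{i+1},
\]
and $\max x'_{i+1}\le\max x_{i+1}$. If only $x'_i$ is high, then $f(x')\le\delta_i(x)\le f(x)$. If only $x'_{i+1}$ is high, then $f(x')\le\max x'_{i+1}\le f(x)$.

At a point of kind (1) we lift down to $v$ by adding $v$ to $x_{i-1}$. At a point of kind (2) we lift up to $v$ by adding $v$ to $x_{i+1}$. The other liftings follow from three moves that preserve the value:
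\begin{itemize}
\item from kind (1) up to kind (2), replace $x_{i+1}$ by the high element $\{f(x)\}$;
\item from kind (2) down to kind (1), replace $x_i$ by $\emptyset$;
\item from kind (0) up to kind (1), replace a coordinate by the high element $\{0\}$.
\end{itemize}
Lifting down from the value $0$ is trivial, and lifting up from it shows that $f$ is onto.
\end{proof}

Dually, there are a cubical poset $Z$, an up-set $Z^+\subseteq Z$, and a tense map $g:Z^+\to F$. Put $Y^+=Y\setminus Y^-$ and $Z^-=Z\setminus Z^+$. Replacing $Y$ by $Y\oplus\one$ and $Z$ by $\one\oplus Z$, we may assume that both sets are non-empty. The least element $0_Y$ of $Y$ lies in $Y^-$, and $f(0_Y)=0$.

\paragraph{A map on a convex set}
If we extend $f$ by the value $1$ on $Y^+$, then \textbf{down} may fail at the new points. We next obtain a partial map that can be extended to every point comparable with its domain.

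\begin{proposition}\label{prop:gate}
There are a cubical poset $E$, a convex set $G\subseteq E$, and a tense map $h:G\to F$ such that, for every $x\in E\setminus G$:
\begin{enumerate}
\item if $x$ is below a point of $G$, then it is below a point of $G$ with value $0$;
\item if $x$ is above a point of $G$, then it is above a point of $G$ with value $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Lambda$ consist of the pairs $(\lambda,d)$ of a \emph{label} $\lambda:\{0,1,2\}\to\{0,1\}$ and a \emph{content} $d$ in the disjoint union $Y\sqcup Z$. Pairs with the same label are ordered by content, and pairs with different labels are incomparable. A content is \emph{negative} if it lies in $Y^-\cup Z^-$, and \emph{positive} otherwise. The positive contents form an up-set.

By Proposition~\ref{prop:layers}, the poset $E=(\one\oplus\Lambda\oplus\Lambda\oplus\one)^3$ is cubical. We index its coordinates modulo 3, and give the four summands the \emph{levels} $0,1,2,3$. A point is \emph{lower} if its levels are a permutation of $(1,1,2)$, and \emph{upper} if they are a permutation of $(1,2,2)$. The two coordinates of such a point that share a level are its \emph{directions}.

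For a lower or upper point with labels $\lambda_i$ and contents $d_i$, define
\[
\pi(i)=\begin{cases}i+1&\text{if }\lambda_{i+1}(i)=\lambda_{i-1}(i),\\ i-1&\text{otherwise.}\end{cases}
\]
We say that $i$ \emph{reads} the content $d_{\pi(i)}$. What $i$ reads does not depend on coordinate $i$. The parity of $\lambda_0(0)+\lambda_1(1)+\lambda_2(2)$ selects one of the two directions, say the smaller one if the sum is even. The \emph{selected content} is the content that this direction reads.

The three bits of $\lambda_m$ separately control the parity and the two values $\pi(i)$ with $i\ne m$. So we can give coordinate $m$ any content $d$, and choose its label such that $\pi(i)=m$ for both $i\ne m$ and the selected direction is not $m$. We call this \emph{writing $d$ at $m$}. It makes $d$ the selected content, and it does not change what $m$ reads.

Let $G$ consist of the following points, where $d$ is the selected content:
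\begin{itemize}
\item the upper points where both directions read negative contents and $d\in Y^-$, with value $h=f(d)$;
\item the lower points where both directions read positive contents and $d\in Z^+$, with value $h=g(d)$.
\end{itemize}

Suppose that $x\le y$ are points of $G$ with different levels. Then $x$ is lower, $y$ is upper, and their levels differ in a single coordinate $i$, which is a direction of both. Their other labels agree, so $\pi(i)$ is the same in both. Hence the content that $i$ reads in $x$ is below the one it reads in $y$. The first is positive and the second negative, which is impossible.

Comparable points of $G$ therefore have the same levels and labels, and their contents lie in the same components of $Y\sqcup Z$. It follows that $G$ is convex and $h$ is monotone. Both lifting properties hold, by moving the selected content within $Y^-$ or $Z^+$. Since $G$ is non-empty and $F$ is bounded, $h$ is onto.

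To prove item 1, we first observe:
\begin{quote}
$(*)$ A lower point in which some direction $i$ reads a negative content is below a point of $G$ with value $0$.
\end{quote}
Indeed, raise coordinate $i$ to level 2 and write $0_Y$ at $i$. In the resulting upper point, $i$ still reads a negative content, and the other direction is selected and reads $0_Y$.

Now let $x\notin G$ and $x\le y\in G$. Suppose that $x$ and $y$ have the same levels. If they were upper, then $x$ would lie in $G$. So they are lower, and since $x\notin G$, some direction of $x$ reads a negative content. Apply $(*)$.

Otherwise some coordinate $m$ has a smaller level in $x$ than in $y$. Obtain $y'$ from $y$ by writing $0_Y$ at $m$, without changing its level. We still have $x\le y'$. If $y'$ is lower, then it has a direction other than $m$, which reads $0_Y$, and $(*)$ applies. If $y'$ is upper, then every direction other than $m$ reads $0_Y$. If $m$ is a direction, it reads the same negative content as in $y$. So $y'\in G$ and $h(y')=0$.

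Item 2 is dual, with the roles of $Y^-$ and $Z^+$ exchanged.
\end{proof}

\paragraph{A partition into five parts}
The points of $E$ that are incomparable with all of $G$ still need values. They will take them from a second poset.

\begin{proposition}\label{prop:five}
There are a cubical poset $T$ and a monotone map $\rho:T\to[5]$ such that each fibre $\rho^{-1}(j)$ has a tense map $\tau_j$ onto $F$.
\end{proposition}
\begin{proof}
Divide $H=Z\oplus Y$ into the parts $H_0=Z^-$, $H_1=Z^+\cup Y^-$ and $H_2=Y^+$. The index of the part is monotone. Both $H_1$ and $H_0\cup H_1$ have a tense map onto $F$: use $f$ on $Y^-$ and $0$ elsewhere. So does $H_1\cup H_2$: use $g$ on $Z^+$ and $1$ elsewhere.

Let $T=H\times H$. On $H_i\times H_j$, let $\rho$ be the entry in row $i$ and column $j$, counted from $0$, of
\[
\begin{pmatrix}1&2&2\\1&3&5\\4&4&5\end{pmatrix}.
\]
Rows and columns are non-decreasing, so $\rho$ is monotone. Each fibre is a product of two non-empty sets, one of which is $H_1$, $H_0\cup H_1$ or $H_1\cup H_2$. Project onto that factor and apply its tense map.
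\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $E^-$ and $E^+$ be the sets of points outside $G$ that lie below and above a point of $G$, respectively. By convexity they are disjoint, $E^-$ is a down-set, and $E^+$ is an up-set. Let $E^?$ be the set of points incomparable with all of $G$.

The poset $(E\oplus E\oplus E\oplus E\oplus E)\times T$ is cubical. Write its points as $(n,x,t)$, with $n\in[5]$, $x\in E$ and $t\in T$. Give such a point the value $0$ if $n+\rho(t)<6$, and $1$ if $n+\rho(t)>6$. If $n+\rho(t)=6$, give it the value
\[
0\ \text{ if }x\in E^-,\qquad h(x)\ \text{ if }x\in G,\qquad \tau_{\rho(t)}(t)\ \text{ if }x\in E^?,\qquad 1\ \text{ if }x\in E^+.
\]

For monotonicity we need only consider $(n,x,t)\le(n',x',t')$ with both sums equal to 6. Then $n=n'$, $\rho(t)=\rho(t')$ and $x\le x'$. Unless $x\in E^-$ or $x'\in E^+$, the points $x,x'$ both lie in $G$ or both lie in $E^?$. In every case the values are correctly ordered.

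If the sum is below 6, we lift up by raising $n$ to $6-\rho(t)$, which lets us replace $x$ by any point of $G$. Lifting down from $0$ is trivial. A sum above 6 is dual. Now let the sum be 6. For $x\in G$ we lift with $h$. For $x\in E^-\cup E^+$ we use Proposition~\ref{prop:gate} and then $h$. For $x\in E^?$ we move $t$ within its fibre, using $\tau_{\rho(t)}$. The map is onto because $h$ is, so it is a tense map.
\end{proof}

\section{Axiomatizations}\label{sec:ax}

\subsection{Proof Systems}

The system $\LAW$, in the language $\Ldyn$, has the propositional tautologies, modus ponens, and the K axiom and necessitation for each of the three modalities. Its further axiom schemes are:
\[
\begin{array}{ll@{\qquad}ll}
\mathbf T & \Sb\phi\to\phi & \mathbf 4 & \Sb\phi\to\Sb\Sb\phi\\
\mathbf{Conv1} & \phi\to\Sb\Rd\phi & \mathbf{Conv2} & \phi\to\Rb\Sd\phi\\
\mathbf{CR} & \Rd\Rb\phi\to\Rb\Rd\phi & \mathbf{MK} & \Rb\Rd\phi\to\Rd\Rb\phi\\
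\mathbf{ODual} & \Ob\neg\phi\leftrightarrow\neg\Ob\phi & \mathbf{OTop} & \Sb\phi\to\Ob\phi\\
\mathbf{OFix} & \Ob\phi\to\Sb\Ob\phi
\end{array}
\]
The system $\LAW_1$ adds the Grzegorczyk scheme for each quantifier:
\[
\Sb(\Sb(\phi\to\Sb\phi)\to\phi)\to\phi,\qquad \Rb(\Rb(\phi\to\Rb\phi)\to\phi)\to\phi.
\]

An \emph{information frame} is a finite preorder with exactly one least element and with a designated greatest element $o$. We interpret $\Ldyn$ on it under arbitrary valuations. The modality $\Sb$ quantifies upwards, $\Rb$ quantifies downwards, and $\Ob$ moves to $o$.

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be K, or let it be S5 with $|A|\ge2$. For $\phi\in\Ldyn$, the following are equivalent:
\begin{enumerate}
\item $\phi$ is derivable in $\LAW$;
\item $\phi$ is a law of $\mathcal C$;
\item $\phi$ is valid on all information frames.
\end{enumerate}
For S5 with $|A|=1$, the same holds with $\LAW_1$ and antisymmetric information frames.
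\end{theorem}

Proposition~\ref{prop:sound} shows that 1 implies 2, Proposition~\ref{prop:fmp} that 3 implies 1, and Proposition~\ref{prop:realize} that 2 implies 3.

\subsection{Soundness}

\begin{proposition}\label{prop:sound}
The theorems of $\LAW$ are laws of K and of S5. If $|A|=1$, the theorems of $\LAW_1$ are laws of S5.
\end{proposition}
\begin{proof}
The K axioms are laws, and the rules preserve being a law. The schemes \textbf T, \textbf 4, \textbf{Conv1} and \textbf{Conv2} hold because simulation is a preorder and refinement is its converse. The origin schemes hold because $M_s\Sm M^\circ_{V(s)}$ and simulations preserve $V(s)$.

Let $O_v$ be the one-state model with valuation $v$, with empty relations for K and total relations for S5. It is a refinement of every pointed model of the class whose point has valuation $v$. All its refinements in the class are bisimilar to it. So both $\Rb\Rd\phi$ and $\Rd\Rb\phi$ hold in $M_s$ exactly when $O_{V(s)}\models\phi$. This gives \textbf{CR} and \textbf{MK}.

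With one S5 agent, $M_s\Sm M'_{s'}$ holds iff $V(s)=V'(s')$ and every valuation in the class of $s$ occurs in the class of $s'$. For finite $Q\subseteq P$, define the \emph{trace} of $M_s$ as
\[
\bigl(V(s)\cap Q,\ \{V(t)\cap Q\mid R_ast\}\bigr).
\]
Order traces by equality in the first component and inclusion in the second. By adding or deleting states, we see that the trace is a tense map onto a finite poset. By induction, the truth of a formula with atoms in $Q$ depends only on the trace. The Grzegorczyk schemes are valid on finite posets, so all their instances are valid.
\end{proof}

\subsection{Completeness}

We use two standard facts about the canonical model of a normal logic containing S4 for some modality. They refer to the relation of that modality.
\begin{itemize}
\item With the McKinsey scheme, every point sees a point that sees only itself \cite{cz}.
\item With the Grzegorczyk scheme, every point containing a formula $\psi$ sees a point that contains $\psi$ and sees no other point containing $\psi$ \cite{esakia}.
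\end{itemize}

\begin{proposition}\label{prop:fmp}
A formula of $\Ldyn$ that is not derivable in $\LAW$ fails on an information frame. One that is not derivable in $\LAW_1$ fails on an antisymmetric information frame.
\end{proposition}
\begin{proof}
Consider the canonical model of the system. All axioms of $\LAW$ except \textbf{MK} are equivalent to Sahlqvist formulas, so the following properties hold \cite{brv}. The relation $\le$ for $\Sb$ is a preorder, and the relation for $\Rb$ is its converse. Points with a common upper bound have a common lower bound. The relation for $\Ob$ is a function $\omega$, with $y\le\omega(y)$, and with $\omega(y)=\omega(y')$ whenever $y\le y'$.

Take a point $x$ containing $\neg\phi$. Put $o=\omega(x)$ and $X=\{y\mid y\le o\}$. Then $\omega$ has the constant value $o$ on $X$, and $X$ is closed under $\le$ and $\ge$. By \textbf{MK}, some $z\in X$ has no other point below it. Each $y\in X$ has a common lower bound with $z$, so $z\le y$.

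Let $\Sigma$ be the set of subformulas of $\phi$. Write $y\sqsubseteq y'$ if every $\Sb\psi\in\Sigma\cap y$ belongs to $y'$, and every $\Rb\psi\in\Sigma\cap y'$ belongs to $y$. This is a preorder containing $\le$.

For $\LAW$, identify two points of $X$ if they agree on $\Sigma$ and both or neither equal $z$. Put the class of $y$ below the class of $y'$ if $y\sqsubseteq y'$ and, in case $y'=z$, also $y=z$. With the class of $o$ designated, this is an information frame, and the quotient map is monotone. By induction, a formula of $\Sigma$ holds at a class iff it belongs to its members. Indeed, a box that belongs to a point is respected by the definition of $\sqsubseteq$ and reflexivity. A box that does not belong to it has a counterexample in $X$. Finally, $\Ob\psi\in y$ iff $\psi\in o$. So $\phi$ fails.

For $\LAW_1$, let $\Gamma=\{\top\}\cup\{\neg\psi\mid\psi\in\Sigma\}$. Call a point \emph{$\gamma$-maximal} if it contains $\gamma$ and no other point above it does, and define \emph{$\gamma$-minimal} dually. Let $X'$ consist of the points of $X$ that are $\gamma$-maximal or $\gamma$-minimal for some $\gamma\in\Gamma$. By the Grzegorczyk schemes, $X'$ contains $o$, $z$, a point containing $\neg\phi$, and all required counterexamples to boxes in $\Sigma$. It is partially ordered, and its chains have at most $2|\Gamma|$ elements.

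Identify points of $X'$ that agree on $\Sigma$ and have the same height in $X'$. Put the class of $y$ strictly below that of $y'$ if $y\sqsubseteq y'$ and $y$ has smaller height. This is a finite poset and the quotient map is monotone. It is therefore an antisymmetric information frame, and the same induction applies.
\end{proof}

It remains to reproduce an information frame among the epistemic models. Let $\mathcal M$ be the class of pointed models in $\mathcal C$ whose point has the empty valuation. It is closed under simulation and refinement in $\mathcal C$, and the origin of each member is $M^\circ_\emptyset$. The next proposition provides control statements in the style of \cite{hl,hll,pz} that can be operated in both directions.

\begin{proposition}\label{prop:controls}
Let $\mathcal C$ be K, or S5 with $|A|\ge2$. Let $n\ge1$ and $m\ge3$. There are maps $\beta:\mathcal M\to\mathcal P([n])$ and $\gamma:\mathcal M\to[m]$, with fibres definable in $\mathcal M$ by modal formulas, such that for all $M_s\in\mathcal M$, $I\subseteq[n]$ and $j\in[m]$:
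\begin{enumerate}
\item $\beta$ is monotone under $\Sm$;
\item if $I\supseteq\beta(M_s)$, then some simulation of $M_s$ has $\beta=I$ and $\gamma=j$;
\item if $I\subseteq\beta(M_s)$, then some refinement of $M_s$ has $\beta=I$ and, if $I\ne\emptyset$, also $\gamma=j$;
\item $\beta(M^\circ_\emptyset)=[n]$ and $\gamma(M^\circ_\emptyset)=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose satisfiable, pairwise exclusive propositional formulas $\chi_1,\dots,\chi_n,\theta_1,\dots,\theta_m$, all false under the empty valuation. Choose agents $a,b$, with $b=a$ for K and $b\ne a$ for S5. The \emph{spectrum} of a state is the set of $j$ such that $\Diamond_b\theta_j$ holds there. Let $i\in\beta(M_s)$ iff
\[
M_s\models\Diamond_a\Bigl(\chi_i\wedge\bigwedge_{j\in[m]}\Diamond_b\theta_j\Bigr).
\]
Let $\gamma(M_s)$ be the least $j$ such that some $a$-successor of $s$ has spectrum $\{j\}$, and let it be $1$ if there is none. The fibres are modally definable. Item 1 holds by \textbf{forth}. Item 4 holds because in $M^\circ$ all valuations occur and all spectra are full.

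Below, new states have only the arrows that we mention. For S5, we then close each relation to an equivalence.

For item 2, first treat the $a$-successors of $s$ with singleton spectrum. Give each a new $b$-successor that extends its spectrum to two elements. For S5, do this once for each $b$-class concerned. Now no $a$-successor has a singleton spectrum, and $\beta$ is unchanged because $m\ge3$.

Next, for each $i\in I$, add an $a$-successor of $s$ satisfying $\chi_i$, with $m$ new $b$-successors satisfying $\theta_1,\dots,\theta_m$. Add one extra $a$-successor with the empty valuation, with one new $b$-successor satisfying $\theta_j$. These $a$-successors satisfy no $\theta_l$, so the earlier spectra do not change. The result has $\beta=I$ and $\gamma=j$, and the inclusion of $M$ is a simulation.

For item 3, choose for each $i\in I$ an $a$-successor $t_i$ of $s$ satisfying $\chi_i$, with $b$-successors $t_{i1},\dots,t_{im}$ satisfying $\theta_1,\dots,\theta_m$. Build a new model from a copy of $s$ and separate copies of these states, joined by the arrows just listed. If $I\ne\emptyset$, pick $i\in I$ and add a second copy of $t_i$ as an $a$-successor, with only a copy of $t_{ij}$ as a new $b$-successor.

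Sending each copy to its original preserves valuations and arrows. For S5 this remains true after taking closures, since the relations of $M$ are equivalences. So the new model is a refinement of $M_s$, and it has the required values.
\end{proof}

\begin{proposition}\label{prop:realize}
If $\phi\in\Ldyn$ fails on an information frame, then it is not a law of K, nor of S5 with $|A|\ge2$. If the frame is antisymmetric, then $\phi$ is not a law of S5 with $|A|=1$ either.
\end{proposition}
\begin{proof}
Let $\phi$ fail on $W$ under some valuation. The clusters of $W$, that is, its maximal sets of mutually related points, form a finite bounded poset $F$. Theorem~\ref{thm:cube} gives a tense map $c:\mathcal P([n])\to F$, where we may take $n\ge1$. Let $m\ge\max(3,|W|)$. For each cluster $C$ choose a surjection $e_C:[m]\to C$, with $e_C(1)=o$ for the top cluster. Using Proposition~\ref{prop:controls}, define
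\[
\Phi(M_s)=e_{c(\beta(M_s))}(\gamma(M_s)).
\]

The map $\Phi$ is monotone, and $\Phi(M^\circ_\emptyset)=o$. Let $w\ge\Phi(M_s)$ lie in the cluster $C$. Choose $I\supseteq\beta(M_s)$ with $c(I)=C$, and $j$ with $e_C(j)=w$. Item 2 gives a simulation of $M_s$ with image $w$. For $w\le\Phi(M_s)$ we use item 3 in the same way. If $I=\emptyset$ there, then $C$ is the bottom cluster, which is a singleton, so the value of $\gamma$ does not matter. Lifting down from $o$ shows that $\Phi$ is onto. Thus $\Phi$ is a tense map.

For each atom $p$, let $\sigma(p)$ be a modal formula saying that $(\beta,\gamma)$ is one of the finitely many pairs whose image satisfies $p$. Induction on $\psi\in\Ldyn$ gives
\[
M_s\models\psi^\sigma\quad\text{iff}\quad W,\Phi(M_s)\models\psi\qquad(M_s\in\mathcal M).
\]
Hence $\phi^\sigma$ is not valid.

For one S5 agent and antisymmetric $W$, we have $W\cong F$. Let $\beta(M_s)=\{i\mid M_s\models\Diamond_a\chi_i\}$. Adding states to the class of $s$, or deleting states other than $s$, shows that $\beta$ is a tense map onto $\mathcal P([n])$. It sends $M^\circ_\emptyset$ to $[n]$. Use $\Phi=c\circ\beta$ and argue as before.
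\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The refuting substitutions use only modal formulas of depth at most two.

\section{Complexity}\label{sec:complexity}

\subsection{Laws without Knowledge}

\begin{proposition}
Deciding whether $\phi\in\Ldyn$ is a law of K, or of S5 with $|A|\ge2$, is EXPTIME-complete.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, we may work with information frames. The upper bound uses type elimination \cite{pratt}. A \emph{type} is a truth assignment to the subformulas of $\phi$ that respects the connectives and makes $\psi$ true whenever it makes $\Sb\psi$ or $\Rb\psi$ true. Order types by $\sqsubseteq$, as in Proposition~\ref{prop:fmp}.

Try each pair of types $(z,o)$ such that $z$ gives every subformula $\Rb\psi$ the value of $\psi$. Keep the types between $z$ and $o$ that give each $\Ob\psi$ the value of $\psi$ in $o$. Repeatedly delete any type with a false quantified formula that has no remaining counterexample in the appropriate direction. This takes exponential time.

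The types realized in a countermodel survive for the appropriate pair. Conversely, suppose that $z$, $o$ and a type falsifying $\phi$ survive. Then the survivors, with a new copy of $z$ strictly below them all, form a countermodel.

For the lower bound, it is EXPTIME-hard to decide whether a unimodal formula $\alpha$ is true throughout some model \cite{hemaspaandra}. By filtration, that model can be taken finite. Using fresh atoms $c_0,\dots,c_3$, obtain $\alpha^*$ by recursively replacing $\Diamond\psi$ with
\[
\Sd(c_1\wedge\Rd(c_2\wedge\Sd(c_3\wedge\Rd(c_0\wedge\psi^*)))).
\]
Then $\alpha$ is true throughout some model iff $c_0\wedge\Rb\Sb(c_0\to\alpha^*)$ is satisfiable on an information frame. From left to right, mark the states with $c_0$. Replace each arrow from $s$ to $t$ by a zigzag $s<u_1>u_2<u_3>t$ of new points, where $u_i$ is marked with $c_i$. Add an unmarked top and bottom. From right to left, take the $c_0$-points and relate those joined by a marked zigzag.
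\end{proof}

\subsection{Laws with Knowledge}

We use two recent results.
\begin{itemize}
\item It is undecidable whether a unimodal formula has a substitution instance that is a theorem of the modal logic K \cite{pawuni}.
\item Medvedev's logic is undecidable \cite{almeida,pawmed}. This is the set of intuitionistic formulas valid on all frames $(\mathcal P(X)\setminus\{\emptyset\},\supseteq)$ with $X$ finite and non-empty.
\end{itemize}

\begin{theorem}\label{thm:nonre}
The laws of K whose only modalities are $\Box_a$ and $\Sb$ are not recursively enumerable. The same holds for $\Box_a$ and $\Rb$.
\end{theorem}
\begin{proof}
Validity over K is decidable, so the formulas that are not laws are recursively enumerable. It therefore suffices to prove undecidability. By the reduction to modal logic, we need only consider substitutions by modal formulas.

\emph{Simulation.} We can add to $M_s$ a disjoint copy of any pointed model, with an $a$-arrow from $s$ to its point. The result is a simulation of $M_s$. So $M_s\models\Sb\Box_a\psi$ iff $\psi$ is valid.

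Let $\alpha$ have only the modality $\Box_a$. Then $\neg\Sb\Box_a\alpha$ fails to be a law iff some instance of $\alpha$ is valid. If that instance mentions other agents $b$, replacing each $\Box_b\psi$ by $\top$ gives a valid unimodal instance. This reduces the first problem to ours.

\emph{Refinement.} Put $\nu=\Diamond_a\top$ and
\[
\mathit{flat}=\bigwedge_{b\ne a}\Box_b\bot\wedge\Box_a\bigwedge_{b\in A}\Box_b\bot.
\]
Translate intuitionistic formulas by $p^\#=\Rb(\nu\to p)$ and $(\alpha\to\alpha')^\#=\Rb(\nu\to(\alpha^\#\to\alpha'^\#))$, commuting with $\bot$, $\wedge$ and $\vee$. We claim that $\alpha$ belongs to Medvedev's logic iff $\mathit{flat}\wedge\nu\to\alpha^\#$ is a law.

Let $\sigma$ replace the atoms of $\alpha$ by modal formulas over a finite set $Q$ of atoms. For a model satisfying $\mathit{flat}$, let $X(M_s)=\{V(t)\cap Q\mid R_ast\}$. Its refinements also satisfy $\mathit{flat}$, and their sets $X$ are exactly the subsets of $X(M_s)$. Among these refinements, the truth of $\sigma(p)$ depends only on $X$.

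Let $M_s\models\mathit{flat}\wedge\nu$. On the non-empty subsets of $X(M_s)$, make $p$ true at $U$ iff $\sigma(p)$ holds in all refinements with $\emptyset\ne X\subseteq U$. This valuation is persistent. By induction, a refinement $N_t$ with $X(N_t)\ne\emptyset$ satisfies $(\alpha^\#)^\sigma$ iff $\alpha$ is forced at $X(N_t)$. So members of Medvedev's logic yield laws.

Conversely, every persistent valuation on a Medvedev frame arises in this way. Take one dead-end successor for each element of the underlying set, with distinct valuations on $Q$. Let $\sigma(p)$ say that the set of $Q$-valuations of the successors is one at which $p$ is true. A formula outside Medvedev's logic fails at the root of some such frame, so it does not yield a law.
\end{proof}

\subsection{Validities}

We finally turn from laws to ordinary validity, where the two quantifiers also interact. The encoding uses nested codes in the tradition of Stockmeyer \cite{stockmeyer}. Refinement compares two codes, and simulation checks that no entry of a code is missing.

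\begin{proposition}
Validity over K is non-elementary, already for one agent and without $\Ob$.
\end{proposition}
\begin{proof}
Let $D_0=\{\emptyset\}$ and $D_{k+1}=\mathcal P(D_k)$. Consider first-order sentences in which each variable ranges over a specified $D_k$, with $k$ in unary, and the atomic formulas are $x\in y$ for variables of consecutive levels. Their truth problem is non-elementary \cite{statman,mairson}. (The two-element base type used there is our $D_1$.) We reduce this problem to validity in exponential time.

\emph{Codes.} Every state is a $0$-code with value $\emptyset$. A state is a $(k+1)$-code with value $X\subseteq D_k$ if:
\begin{itemize}
\item its successors are $k$-codes that falsify the atom $r$;
\item every element of $D_k$ is the value of a successor;
\item a successor satisfies the atom $p$ iff its value lies in $X$.
\end{itemize}
Every value has a code, with any valuation at its root. By induction on $k$, two $k$-codes related by $\Sm$ have the same value.

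We define formulas $C_k$, saying that the point is a $k$-code, and $U_k^d$ for $d\ge1$, saying that all paths of length $d$ end in $k$-codes with one common value. A \emph{pattern} of length $d$ is a formula $\Diamond(l_1\wedge\Diamond(l_2\wedge\dots\wedge\Diamond l_d))$, where each $l_i$ is a literal or $\top$. For patterns $\alpha,\alpha'$ of length $d$, put
\[
\mathrm{Eq}_k^d(\alpha,\alpha')=\Rd(U_k^d\wedge\alpha\wedge\alpha').
\]
Suppose that $U_k^d$ has its intended meaning, and that all paths witnessing either pattern end in $k$-codes. Then $\mathrm{Eq}_k^d(\alpha,\alpha')$ holds iff some witness of $\alpha$ and some witness of $\alpha'$ end in codes with equal values. For one direction, take the refinement consisting of separate copies of the two paths, keeping everything after their endpoints. For the other, paths in a refinement are matched by paths in the original model, and matching endpoints have equal values.

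Put $C_0=U_0^d=\top$, and
\begin{align*}
C_{k+1}&=\Box(C_k\wedge\neg r)\wedge\neg\mathrm{Eq}_k^1(\Diamond p,\Diamond\neg p)\wedge\Sb\bigl(\Box C_k\wedge\Diamond r\to\mathrm{Eq}_k^1(\Diamond r,\Diamond\neg r)\bigr),\\
U_{k+1}^d&=\Box^dC_{k+1}\wedge\neg\mathrm{Eq}_k^{d+1}(\Diamond^{d+1}p,\Diamond^{d+1}\neg p).
\end{align*}
Given the first conjunct of $C_{k+1}$, the second says that the value of a successor determines $p$. The third says that every value occurs. Indeed, values that occur are preserved, on $\neg r$-successors, in every simulation satisfying $\Box C_k$. If a value is missing, we refute the conjunct by adding an $r$-successor with that value. Here and below we add successors to a fresh copy of the point, so that no other state is affected. The formula $U_{k+1}^d$ is correct because two sets differ iff some element belongs to exactly one of them.

\emph{Sentences.} Take a prenex sentence with variables $x_1,\dots,x_n$, in this order, of levels $k_i<L$. Put $d_i=L-k_i$ and take fresh atoms $r_i$. Define
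\begin{align*}
\alpha_i&=\Diamond(r_i\wedge\Diamond^{d_i-1}\top),\\
S_i&=\alpha_i\wedge\Box(r_i\to\Box^{d_i-1}C_{k_i})\wedge\Rb(\Box r_i\wedge\Box^{d_i}C_{k_i}\to U_{k_i}^{d_i}),\\
B_i&=\bigwedge_{j\le i}S_j\wedge\bigwedge_{j>i}\Box\neg r_j.
\end{align*}
By the same argument as for $\mathrm{Eq}$, the formula $S_i$ says that $\alpha_i$ has witnesses and that they all end in $k_i$-codes with one value. We take this as the value of $x_i$.

From a model of $B_{i-1}$, every simulation satisfying $B_i$ preserves the values of $x_1,\dots,x_{i-1}$. Every value of $x_i$ is obtained in such a simulation, by adding one path leading to its code. We therefore translate $\exists x_i\,\psi$ as $\Sd(B_i\wedge\psi')$, where $\psi'$ translates $\psi$, and universal quantifiers dually. For $x_i\in x_j$ we have $d_i=d_j+1$, and the translation is
\[
\mathrm{Eq}_{k_i}^{d_i}\bigl(\alpha_i,\ \Diamond(r_j\wedge\Diamond^{d_i-1}p)\bigr).
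\]
A sentence $\psi$ is true iff $B_0\to\psi'$ is valid. The translation is computable in exponential time.
\end{proof}

\section{Conclusion and Discussion}

With infinitely many atoms, the general relationship between simulation, refinement and mutual factual ignorance has a short description. Simulation and refinement are converse preorders. There is a most refined state from which no further change by refinement is possible, and the origin is a greatest state. Over K and over S5 with at least two agents, these facts account for every law of the three modalities. For one S5 agent, only the Grzegorczyk schemes have to be added. Theorem~\ref{thm:cube} also shows that finite Boolean lattices, finite lattices and finite bounded posets have the same tense logic.

Several questions remain. Theorem~\ref{thm:nonre} concerns K only, and we do not know whether the laws involving knowledge are axiomatizable over S5. For KD45, our argument for the Church--Rosser and McKinsey schemes does not apply, since a model need not have a least refinement. Quantifiers indexed by groups of agents \cite{rml,xing} would require a version of Theorem~\ref{thm:cube} for several interacting orders. Finally, our cubes are very large, and it would be interesting to know the least dimension needed for a poset of a given size.

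\end{document}
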